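# Column-Sparse Regularization Does Not Reveal the Nonnegative Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalizing the columns of two oversized matrix factors is a popular way to let a factorization choose its own order. Without sign constraints, the surviving columns of a global minimizer form a singular value decomposition, so their number is the rank of the product. The same penalty is used in nonnegative matrix factorization (NMF), where the surviving columns are read as sources. We ask whether their number is the nonnegative rank, and show that it can miss by almost the largest possible margin. For the joint $\ell_1/\ell_2$ penalty of Giampouras, Rontogiannis and Koutroumbas, we construct positive $n\times n$ matrices of nonnegative rank two whose optimal factorizations all have exactly $2n-2$ columns. We also give explicit matrices of nonnegative rank at most $\log_2^2 n$ whose unique optimal factorization has at least $n^2/\log_2^2 n$ columns, against a universal upper bound of $n^2$. On random rank-two data with lognormal factors of small spread, no value of the regularization parameter gives an accurate fit with a bounded number of columns. This last result covers a class of concave penalties that includes automatic relevance determination. As a by-product, the known cardinality bound for the common entropy is tight up to a squared logarithm.

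## 1 Introduction

Matrix factorization (MF) explains a data matrix by a few rank-one components, and the number of components is rarely known beforehand. In NMF this number carries physical meaning, since it counts the notes in a recording or the materials in a hyperspectral scene. Ideally, an NMF method run on clean data should return the nonnegative rank, i.e., the least number of nonnegative rank-one matrices that add up to the data.

A common strategy starts from too many columns and lets a penalty remove the unnecessary ones. Automatic relevance determination (ARD) does this with a logarithmic penalty [2]. In [1], the penalty $\sum_k(\|u_k\|_2^2+\|v_k\|_2^2)^{1/2}$ was applied to denoising, matrix completion and NMF alike, and the number of surviving columns was reported as the estimated rank. For unconstrained factors this is by now well justified. Such penalties are variational forms of concave functions of the singular values [3], [4], [5], and they make the columns orthogonal at suitable critical points [6].

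Much less is known for nonnegative factors. A rank recovery guarantee was recently obtained in [7], but for a discontinuous penalty that counts the columns directly. In [8], it is shown that many regularizers act as group penalties on the rank-one components, and it is left open whether ridge regularization always yields few components. The nonnegative nuclear norm of [9] serves to bound the nonnegative rank from below. The closest results that we know concern the common entropy [11], which minimizes the entropy of the component masses. There, $mn$ components are shown to suffice for an $m\times n$ matrix, and a $2\times3$ example of nonnegative rank two is shown to need three. The restricted nonnegative rank can also exceed the smaller dimension [12], but this is caused by a rank constraint on a factor and does not occur at rank two.

In this work we ask *how many columns the penalty of [1] keeps once the factors are required to be nonnegative*. We study global minimizers, so the answer does not depend on an algorithm. It turns out that *the number of columns is not bounded by any function of the nonnegative rank, can exceed both dimensions of the matrix, and can approach the number of its entries*. The first two statements already hold at rank two, where exact NMF is easy and two columns always suffice [13].

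The problem is formulated in Section 2. Section 3 treats rank-two matrices, the worst case over all matrices, and random data. Exact examples are given in Section 4. The proofs are collected in the Appendix.

## 2 Column-sparse nonnegative matrix factorization

Let $Y\in\mathbb R_+^{m\times n}$, and let $u_k,v_k$ be the columns of $U\in\mathbb R_+^{m\times d}$ and $V\in\mathbb R_+^{n\times d}$. We consider

$$
\min_{U,V\ge0}\ \frac12\|Y-UV^T\|_F^2+\lambda\sum_{k=1}^d\psi\Big(\frac{\|u_k\|_2^2+\|v_k\|_2^2}{2}\Big).\tag{1}
$$

**Assumption 1.** *The function $\psi$ is continuous, strictly increasing and strictly concave on $[0,\infty)$. For some $p\in(0,1]$, the ratio $\psi(t)/t^p$ is bounded above and away from zero on $(0,1]$.*

The penalty of [1] is $\psi(t)=\sqrt{2t}$, for which $p=\frac12$. Its smoothed version $\sqrt{2t+\eta^2}-\eta$ has $p=1$, as does the $\ell_2$-ARD penalty $\log(1+t/b)$ of [2]. The powers $t^p$, $0<p<1$, are used in [4].

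Rescaling $u_k$ against $v_k$ leaves the product unchanged, so $\|u_k\|_2=\|v_k\|_2$ at a minimizer. The penalty then equals $\sum_k\psi(\|T_k\|_F)$ with $T_k=u_kv_k^T$. We call the nonzero $T_k$ *components*, and a finite family of nonnegative components with sum $Y$ a *decomposition* of $Y$. The exact-fit version of (1) is

$$
\Phi(Y)=\min\Big\{\sum_k\psi(\|T_k\|_F):\ (T_k)\text{ is a decomposition of }Y\Big\}.\tag{2}
$$

Its minimizers are called *optimal decompositions*. By (1) with $\lambda=0$ we mean (2) restricted to at most $d$ components.

*Remark 1.* Without sign constraints the count is correct (cf. [4], [5], [6]). Let $\psi$ be differentiable on $(0,\infty)$, and take two nonzero pairs of columns of a minimizer. Rotating both pairs by the same angle preserves the product, so strict concavity forces $u_k^Tu_l+v_k^Tv_l=0$. The shear $u_k\to u_k+tu_l$, $v_l\to v_l-tv_k$ also preserves the product, and shows that these two inner products have the same sign. Hence both vanish, and the number of components is the rank of $UV^T$. Nonnegativity can block both moves.

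The only general restriction that we use is the following one, whose proof is that of [11, Prop. 5].

**Lemma 1.** *The minimum in (2) is attained, and every optimal decomposition has at most $mn$ components.*

*Proof:* See Appendix.

## 3 Model order analysis

### 3.1 Rank-two matrices

Suppose that a row of very small norm is appended to a matrix. The penalty will not pay for a substantial change in the existing components. If the new row lies outside the cone generated by the vectors $v_k$, a new component is created, even when the row lies in their span. We show that this can be made to happen at every new row and every new column, while the rank stays equal to two.

Choose $\alpha_i,\beta_j>0$ recursively so that $K_{ij}=(i+j)/(\alpha_i\beta_j)$ satisfies $K_{ii}=K_{i+1,i}=1$, and put $M_{ij}=K_{ij}-1$. The ratio $K_{ij}/K_{i+1,j}$ is strictly increasing in $j$ and equals one at $j=i$. The ratio $K_{i,j+1}/K_{ij}$ is strictly decreasing in $i$ and equals one at $i=j+1$. Consequently,

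$$
M_{ij}>0\ \ (i\notin\{j,j+1\}),\qquad M_{i,j+1}>M_{ij}\ \ (j\ge i),\qquad M_{i+1,j}>M_{ij}\ \ (i>j).\tag{3}
$$

For $m\in\{n,n+1\}$, $m\ge2$, the *staircase decomposition* of the leading $m\times n$ block of $K$ has the following $m+n-2$ components:

- the all-ones matrix $\mathbf 1\mathbf 1^T$;
- for $l=1,\dots,n-1$, the part of row $l$ of $M$ in the columns $j>l$;
- for $l=1,\dots,m-2$, the part of column $l$ of $M$ in the rows $i>l+1$.

The right vectors of the first $n$ components form a triangular basis of $\mathbb R^n$. The next lemma therefore applies to the staircase, and to all nonnegative factors close to it.

**Lemma 2.** *Let $A,B\ge0$ have the same number of columns and strictly positive first columns, and let one of them have full row rank. There is a constant $C$ with the following property. For all nonnegative $(A',B')$ near $(A,B)$ and every sufficiently small matrix $E$, there is a nonnegative pair within $C\|E\|_F$ of $(A',B')$ whose product is $A'B'^T+E$.*

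*Proof:* See Appendix.

The second lemma identifies the component created by a new row. For positive weights $\nu$, write $\|z\|_\nu^2=\sum_j\nu_j^2z_j^2$. Let $q\ge2$, and let $B^0\ge0$ have $q$ rows. Its columns are $\mathbf 1,e_1,\dots,e_{q-2}$, possibly followed by columns whose $q$th entry exceeds their $(q-1)$th entry. Let $y=\mathbf 1+\sum_{j<q}c_je_j$ with all $c_j>0$, and define

$$
\rho(B)=\min\{\|z\|_\nu:\ y=Bx+z,\ x\ge0,\ z\ge0\}.\tag{4}
$$

**Lemma 3.** *As $B\ge0$ tends to $B^0$, every minimizing pair $(x,z)$ in (4) tends to*

$$x^0=(1,c_1,\dots,c_{q-2},0,\dots,0),\qquad z^0=c_{q-1}e_{q-1},$$

*uniformly over all weights $\nu_1\ge\dots\ge\nu_q>0$.*

*Proof:* See Appendix.

**Proposition 1.** *Let $\psi(t)=t^p$ with $0<p<1$. For every $n\ge2$ there are $\mu_i,\nu_j>0$ such that every optimal decomposition of*

$$Y_{ij}=\mu_i\nu_j\,(i+j),\qquad 1\le i,j\le n,$$

*has exactly $2n-2$ components. Moreover, both of its factors have rank $n$.*

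*Proof:* See Appendix.

These matrices have nonnegative rank two and are separable, since every column is a nonnegative combination of the first and the last. For $n\ge3$, the penalty keeps more columns than the trivial factorization $Y=YI$.

### 3.2 The worst case

Next we show that Lemma 1 is nearly tight. Let $F\in\mathbb R_+^{s\times L}$ have unit columns $f_1,\dots,f_L$, none of whose supports contains another, and let $\theta<1$ be its smallest nonzero entry. Define the $sL\times sL$ matrix $Y$ by its $s\times s$ blocks,

$$
Y_{[I,J]}=\varepsilon^{(I-1)L+J}\,f_Jf_I^T,\qquad 1\le I,J\le L.\tag{5}
$$

Up to permutations and positive diagonal scalings, $Y$ is the Kronecker product $F\otimes F^T$. Thus its rank is $(\operatorname{rank}F)^2$, and its nonnegative rank is at most $s^2$.

**Proposition 2.** *Let $\psi(t)=t^p$ with $0<p<1$, let $\gamma=\min(p,1-p)$, and let $0<\varepsilon\le(\gamma\theta^2/4)^{2/\gamma}$. Then the $L^2$ blocks in (5) form the only optimal decomposition of $Y$.*

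*In particular, for even $s\ge4$ and $n=s\binom{s}{s/2}$, there is an $n\times n$ matrix of rank and nonnegative rank $s^2\le\log_2^2n$ whose only optimal decomposition has $n^2/s^2\ge n^2/\log_2^2n$ components.*

*Proof:* See Appendix.

The proof tests a linear functional against all rank-one matrices $0\le T\le Y$, a device used for nonnegative rank bounds in [10]. Padding with zeros shows that, for every $n\ge2$, the largest number of optimal components of an $n\times n$ matrix lies between $cn^2/\log^2n$ and $n^2$.

*Remark 2.* A nearly quadratic count also occurs at bounded ordinary rank. Index the rows of $F$ by $(e,i)\in\{1,\dots,D\}\times\{1,\dots,t\}$ and its columns by $j\in\{1,\dots,t\}^D$, with $t\ge3$. Take the entries $(i-j_e)^2$ and normalize the columns. Their supports are distinct and of equal size, and $\operatorname{rank}F\le2D+1$. Proposition 2 gives a matrix of size $n=Dt^{D+1}$ and rank at most $(2D+1)^2$ with $(n/D)^{2-2/(D+1)}$ optimal components.

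The counts persist in the penalized and smoothed problem that is actually solved in [1].

**Corollary 1.** *Let $Y$ be as in Proposition 1 or 2 with $p=\frac12$, let $N$ be the number of its optimal components, and let $d\ge N$. There is $\lambda_0>0$ such that, whenever $0<\lambda\le\lambda_0$, $0\le\eta\le\lambda_0$ and $\|Z\|_F^2\le\lambda_0\lambda$, every global minimizer of (1) with data $Y+Z$ and $\psi(t)=\sqrt{2t+\eta^2}-\eta$ has at least $N$ components.*

*Proof:* See Appendix.

The common entropy of a joint probability matrix is the least Shannon entropy of the component masses over its decompositions [11]. The same construction shows that the bound $mn$ of [11] is nearly attained there as well.

**Corollary 2.** *Take the matrix in the second part of Proposition 2 with $p=\frac12$, scaled to have total mass one. Its common entropy is attained only by a decomposition with $n^2/s^2\ge n^2/\log_2^2n$ components.*

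*Proof:* See Appendix.

### 3.3 Random data

The preceding matrices have entries of very different magnitudes, and their extra components are tiny. We now show that the failure also occurs in a plain random model, at the scale of the true second component.

Let $U_0\in\mathbb R^{m\times2}$ and $V_0\in\mathbb R^{n\times2}$ have independent entries $e^{\delta g}$ with $g$ standard normal, and set

$$
Y=\frac{2\,U_0V_0^T}{\|U_0\mathbf 1\|_2\,\|V_0\mathbf 1\|_2}.\tag{6}
$$

This positive matrix has nonnegative rank two. We let $m,n\to\infty$ and $\delta\to0$ at arbitrary relative rates. Then $\sigma_1(Y)\to1$ and $\sigma_2(Y)/\delta^2\to\frac12$ in probability.

**Proposition 3.** *Let $\psi$ be fixed and satisfy Assumption 1, and let $d\ge1+6\log_2(4/\delta)$. For every $k$ there is $c_k>0$ such that the following holds with probability tending to one. For every $\lambda\ge0$, every global minimizer of (1), and every choice $T_1,\dots,T_l$ of $l\le k$ of its components,*

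$$
\|Y-T_1-\dots-T_l\|_F\ge c_k\,\delta^2.\tag{7}
$$

*If $\lambda=o(\delta^{4-2p})$, the whole minimizer fits $Y$ with error $o(\delta^2)$, and so its number of components tends to infinity in probability.*

*Proof:* See Appendix.

Thus neither tuning $\lambda$ nor discarding small columns can produce a model of bounded order whose error is negligible relative to $\sigma_2(Y)$. For the penalty of [1], the last condition reads $\lambda=o(\sigma_2(Y)^{3/2})$. In this range, the unconstrained problem returns exactly two components and reproduces $\sigma_2(Y)$ with vanishing relative error.

## 4 Examples

For $n=3$, after undoing the scaling by $\alpha$ and $\beta$, the staircase decomposition is

$$
\begin{pmatrix}2&3&4\\3&4&5\\4&5&6\end{pmatrix}
=\begin{pmatrix}2\\3\\ \frac{15}4\end{pmatrix}\begin{pmatrix}1&\frac43&\frac85\end{pmatrix}
+e_1\begin{pmatrix}0&\frac13&\frac45\end{pmatrix}+\tfrac15\,e_2e_3^T+\tfrac14\,e_3e_1^T .
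$$

With the weights of Proposition 1, every optimal decomposition of this rank-two matrix is close to the scaled version of these four components.

For the penalty of [1], Proposition 2 applies with $\varepsilon=(4s)^{-4}$. Its first instances are listed below.

| $s$ | Size $n$ | Nonnegative rank | Optimal components |
|---|---|---|---|
| 4 | 24 | 16 | 36 |
| 6 | 120 | 36 | 400 |
| 8 | 560 | 64 | 4,900 |
| 10 | 2,520 | 100 | 63,504 |

## 5 Conclusion

Column-sparse penalties count the rank correctly for unconstrained factors, but they do not count the nonnegative rank. The worst-case number of columns has been determined up to a squared logarithm. It is at least $2n-2$ at rank two, and it diverges on random rank-two data for a broad class of concave penalties. This supports penalizing the number of columns directly, as in [7], when the model order is the quantity of interest.

Our results concern global minimizers, and a local method may stop at a factorization with fewer columns and a higher cost. We have not treated the linear (ridge) penalty of [8]. We also do not know whether bounded nonnegative rank allows a superlinear number of optimal components.

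## Appendix

### Proof of Lemma 1

A decomposition with more than $mn$ components satisfies a nontrivial relation $\sum_kc_kT_k=0$, whose coefficients have both signs. The matrices $(1+tc_k)T_k$ are nonnegative and sum to $Y$ for $t$ in a compact interval with $0$ in its interior. Their cost is strictly concave in $t$. Hence one endpoint has a smaller cost and fewer components. It suffices therefore to minimize over $mn$-tuples of matrices $0\le T_k\le Y$ of rank at most one with sum $Y$, and these form a compact set. ∎

### Proof of Lemma 2

Say that $B$ has full row rank. For small $t\ge0$, replace $a'_k$ by $a'_k+ta'_1$ for all $k\ge2$, and replace $b'_1$ by $b'_1-t\sum_{k\ge2}b'_k$. The resulting pair $(\tilde A,\tilde B)$ is nonnegative and has the same product. All entries of $\tilde A$ are at least $ct$, and $(\tilde B\tilde B^T)^{-1}$ is bounded, with constants depending only on $(A,B)$.

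Now add $E(\tilde B\tilde B^T)^{-1}\tilde B$ to $\tilde A$. This adds $E$ to the product, and it preserves nonnegativity if $t$ is a sufficiently large constant multiple of $\|E\|_F$. ∎

### Proof of Lemma 3

Consider any sequence $B\to B^0$ with arbitrary nonincreasing weights, normalized so that $\nu_{q-1}=1$. The vector $y$ has positive coordinates in the basis $\mathbf 1,e_1,\dots,e_{q-1}$. Hence it also has positive coordinates in the nearby basis $b_1,\dots,b_{q-1},e_{q-1}$. This gives $\rho(B)\le c_{q-1}+o(1)$.

Feasible pairs in (4) are bounded. Let $(x,z)$ be a limit point of minimizing pairs. Since $\nu_j\ge1$ for $j<q$, we have $\sum_{j<q}z_j^2\le c_{q-1}^2$. Subtracting the $q$th coordinate of $y=B^0x+z$ from the $(q-1)$th gives

$$
c_{q-1}=z_{q-1}-z_q-\sum_{k\ge q}x_k\,(B^0_{qk}-B^0_{q-1,k}),
$$

where every bracket is positive. It follows that $z=z^0$ and $x_k=0$ for $k\ge q$. Linear independence then gives $x=x^0$. ∎

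### Proof of Proposition 1

Decomposing $\operatorname{diag}(\mu)K\operatorname{diag}(\nu)$ is the same as decomposing $K$ when the component $ab^T$ has *size* $\|a\|_\mu\|b\|_\nu$, and cost equal to the $p$th power of its size. We prove the following claim for the leading blocks of dimensions $(2,1),(2,2),(3,2),(3,3),\dots$ in turn.

*Claim. For every $\tau>0$ there are positive nonincreasing weights $\mu,\nu$ for which every optimal decomposition has as many components as the staircase, and has factors within $\tau$ of the staircase factors after ordering and scaling.*

The claim for the $n\times n$ block proves the proposition, after $\alpha$ and $\beta$ are absorbed into the weights. Indeed, both staircase factors of this block have rank $n$: the right vectors were discussed in Section 3.1, and the left vectors include $\mathbf 1,e_1,\dots,e_{n-1}$.

For the $2\times1$ block, the triangle inequality and the strict subadditivity of $t^p$ show that a single component is the only optimal decomposition.

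*Setting of the induction step.* Transposing if necessary, we append a row $y^T$ to a block $K$ with $q$ columns and $N$ staircase components. By (3), the right staircase factor $B^0$ and the vector $y$ have the form required in Lemma 3, in both orientations. The next staircase is obtained by appending $x^0$ as a new row of the left factor, and adding one component that is equal to $z^0$ on the new row and to zero elsewhere.

Fix a small $\tau$. Choose the old weights by the induction hypothesis, with a tolerance $\tau'$ so small that Lemma 3 has error much smaller than $\tau$. These weights stay fixed, and all constants below may depend on them. Give the new row the weight $\epsilon$. Let $\Phi_0$ and $\Phi_\epsilon$ be the old and new optimal costs.

Suppose that the claim fails for a sequence $\epsilon\to0$, and take offending optimal decompositions. By Lemma 1 we may pass to a subsequence along which the number of components is constant and every component converges.

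*Step 1: the old components persist.* Treating the new row as a separate component gives $\Phi_\epsilon\le\Phi_0+O(\epsilon^p)$. Hence the limits of the components, restricted to the old rows, form an optimal decomposition of $K$. Exactly $N$ of these limits are nonzero, and their factors $(A,B)$ are within $\tau'$ of the old staircase.

Call the corresponding $N$ components *large*. With suitable scaling, their factors converge to $(A,B)$ together with a new row $x\ge0$ of the left factor. The other components are *small*, and their sizes $s_l$ tend to zero. Their last rows sum to a vector that converges to $z=y-Bx\ge0$. Put $\rho=\rho(B)$, which is positive by Lemma 3.

*Step 2: one small component dominates.* Extending $(A,B)$ by a minimizing pair of (4) gives

$$\Phi_\epsilon\le\Phi_0+(\epsilon\rho)^p+O(\epsilon^2).$$

On the old rows, the large components reproduce $K$ up to an error $O(\sum_l s_l)$. By Lemma 2, their cost is therefore at least $\Phi_0-O(\sum_l s_l)$. Since $s_l=o(s_l^p)$, we get

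$$\Phi_\epsilon\ge\Phi_0+(1-o(1))\sum_ls_l^p.$$

Combining the two bounds, and applying the triangle inequality to the last rows, we obtain

$$
\sum_l\Big(\frac{s_l}{\epsilon\rho}\Big)^p\le1+o(1),\qquad \sum_l\frac{s_l}{\epsilon\rho}\ge\frac{\|z\|_\nu}{\rho}-o(1)\ge1-o(1).
$$

Pass to a subsequence along which these ratios converge. As $p<1$, one limit equals one and all others equal zero. It also follows that $\|z\|_\nu=\rho$, so $(x,z)$ is a minimizing pair in (4).

The dominant small component has size $(1+o(1))\epsilon\rho$, and its last row tends to $z$. It can thus be written as

$$T_*=\binom{a_*}{1}z_*^T,\qquad z_*\to z,\qquad a_*=o(\epsilon).$$

By Lemma 3, the factors of the large components and of $T_*$ converge to a point within $\tau/2$ of the new staircase.

*Step 3: there are no other components.* Suppose that other components exist along a subsequence, and let $s=o(\epsilon)$ be the sum of their sizes. Their total cost is at least $s^p$. Their sum is $O(s)$ on the old rows, and equals a nonnegative vector $r=O(s/\epsilon)$ on the new row.

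Delete them and replace $z_*$ by $z_*+r$. The new row is now reproduced exactly. The error on the old rows is $O(s)$, because $a_*r^T=o(s)$. Apply Lemma 2 at the limit point found in Step 2. It removes this error by changing the factors of the $N+1$ remaining components by $O(s)$.

These operations change the size of each remaining component by $O(s)$. Hence the cost of the large components changes by $O(s)$, and the cost of $T_*$ changes by

$$O(\epsilon^{p-1}s)=O\big(s^p(s/\epsilon)^{1-p}\big)=o(s^p).$$

The total cost has strictly decreased, which contradicts optimality.

So the decompositions eventually have $N+1$ components and lie within $\tau$ of the new staircase, contrary to their choice. The claim holds for all sufficiently small $\epsilon$, and we may take $\epsilon$ below the previous weights. ∎

### Proof of Proposition 2

For $\beta=(I-1)L+J$, let $Y_\beta$ be block $(I,J)$ of $Y$, extended by zeros. Let $R_\beta$ be its support, and let $\omega_\beta=\|Y_\beta\|_F=\varepsilon^\beta$. For a rank-one matrix $0\le T\le Y$, put

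$$w=\|T\|_F,\qquad \tau_\beta(T)=\langle Y_\beta,T\rangle/\omega_\beta^2 .$$

Then $0\le\tau_\beta(T)\le\min(1,w/\omega_\beta)$, and the values of $\tau_\beta$ sum to one over any decomposition. It suffices to prove

$$
\sum_\beta\omega_\beta^p\,\tau_\beta(T)\le w^p,\quad\text{with equality only if }T\text{ is one of the }Y_\beta.\tag{8}
$$

Indeed, summing (8) over a decomposition shows that its cost is at least $\sum_\beta\omega_\beta^p$, with equality only for the block decomposition.

*Case 1: $T$ is positive on some $R_\beta$.* The support of $T$ is a rectangle contained in the support of $Y$. If it contains a column of block column $J'$, then $\operatorname{supp}f_J\subseteq\operatorname{supp}f_{J'}$, so $J'=J$. The same argument applies to rows. Hence $T$ is supported exactly on $R_\beta$, and the left side of (8) equals

$$\omega_\beta^p\tau_\beta\le(\omega_\beta\tau_\beta)^p\le w^p.$$

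Equality requires $\tau_\beta=1$, that is, $T=Y_\beta$.

*Case 2: $T$ has a zero in every $R_\beta$.* Since $T$ has rank one, it vanishes on a whole row or column of each $R_\beta$. Thus $\tau_\beta\le\kappa:=1-\theta^2$ for all $\beta$. With $t_\beta=\kappa\omega_\beta/w$, the left side of (8) is at most

$$
\sum_\beta\omega_\beta^p\min\Big(\kappa,\frac{w}{\omega_\beta}\Big)
=w^p\kappa^{1-p}\sum_\beta\min(t_\beta^p,t_\beta^{p-1})
\le w^p\kappa^{1-p}\sum_\beta e^{-\gamma|\log t_\beta|}.
$$

The numbers $\log t_\beta$ lie in an arithmetic progression with step $\log(1/\varepsilon)$. The last sum is therefore at most

$$1+\frac{2\varepsilon^{\gamma/2}}{1-\varepsilon^\gamma}\le1+\gamma\theta^2.$$

Since $\kappa^{1-p}\le1-\gamma\theta^2$, inequality (8) is strict in this case.

For the second statement, let the columns of $F$ be the normalized indicators of all subsets of $\{1,\dots,s\}$ of size $s/2$. Then $\theta^2=2/s$, $\operatorname{rank}F=s$, and $n=s\binom{s}{s/2}\ge2^s$. ∎

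### Proof of Corollary 1

Otherwise, take counterexamples along which $\lambda$, $\eta$ and $\|Z\|_F^2/\lambda$ tend to zero. Smoothing changes each term of the penalty by at most $\eta$. Comparing the minimizers with an optimal decomposition of $Y$ gives

$$
\frac{\|Y+Z-UV^T\|_F^2}{2\lambda}+\sum_k\sqrt{\|u_k\|_2^2+\|v_k\|_2^2}\le\Phi(Y)+o(1),
$$

where $\Phi$ refers to $\psi(t)=\sqrt{2t}$. The minimizers are bounded, and each limit point is an optimal decomposition of $Y$. Its $N$ components are eventually nonzero along the corresponding subsequence, a contradiction. ∎

### Proof of Corollary 2

Let $w$ and $\omega_\beta$ now be the sums of the entries of $T$ and $Y_\beta$. Let $\tau_\beta(T)$ be the mass of $T$ on $R_\beta$, divided by $\omega_\beta$. The $\omega_\beta$ again form a geometric sequence with ratio $\varepsilon$. We still have $\tau_\beta\le\min(1,w/\omega_\beta)$, and $\tau_\beta\le1-2/s$ in Case 2. So the proof of (8) applies unchanged with $p=\frac12$.

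The numbers $q_\beta=\omega_\beta\tau_\beta/w$ sum to one, and (8) says that $\sum_\beta q_\beta(w/\omega_\beta)^{1/2}\le1$. Jensen's inequality gives $\sum_\beta q_\beta\log(w/\omega_\beta)\le0$, or equivalently

$$
w\log\frac1w\ \ge\ \sum_\beta\tau_\beta(T)\,\omega_\beta\log\frac1{\omega_\beta}.
$$

The inequality is strict unless $T$ is a block. Summing over a decomposition proves the corollary. ∎

### Proof of Proposition 3

Put $\mu=U_0\mathbf 1/\|U_0\mathbf 1\|_2$ and $x_i=\delta^{-1}\tanh(\delta(g_{i1}-g_{i2})/2)$, where $e^{\delta g_{i1}},e^{\delta g_{i2}}$ is row $i$ of $U_0$. Define $\nu$ and $y_j$ from $V_0$ in the same way. Then

$$
Y_{ij}=\mu_i\nu_j(1+\delta^2x_iy_j),\qquad |\delta x_i|,\ |\delta y_j|<1.
$$

We regard $\mu_i^2$ and $\nu_j^2$ as probabilities on the rows and columns. After entry $(i,j)$ is divided by $\mu_i\nu_j$, the Frobenius norm becomes the $L^2$ norm for their product.

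By Chebyshev's inequality, the moments and interval probabilities of $x$ and $y$ converge in probability to those of $N(0,\frac12)$. This also gives the singular value asymptotics stated after (6). For $r\ge0$, define the bins

$$\mathcal I_r=\{i:x_i\in[2r,2r+1]\},\qquad \mathcal J_r=\{j:y_j\in[-2r-1,-2r]\}.$$

Let $\mathcal E_R$ be the event that the sixth moments of $x$ and $y$ are at most twice their limits, and that every bin with $r\le R$ has at least half its limiting probability. For each fixed $R$, this event has probability tending to one. On it, $\|Y\|_F=1+O(\delta^2)$.

*Step 1: a cheap decomposition.* We split the product $xy$ according to which factor has the larger dyadic scale, as in a paraproduct [14]. Let $\hat x_i$ be the least power of two that is at least $\max(1,|x_i|)$, and define $\hat y_j$ likewise. Put $\rho_t=\min(1,\delta t)$.

As the first component take $(1-\rho_{\hat x_i}^2)(1-\rho_{\hat y_j}^2)$, whose norm is at most one. On the rectangle $\{\hat x_i=t,\ \hat y_j\le t\}$, what remains of $1+\delta^2x_iy_j$ is

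$$
\tfrac12(\rho_t+\delta x_i)(\rho_t+\delta y_j)+\tfrac12(\rho_t-\delta x_i)(\rho_t-\delta y_j)+(1-\rho_t^2)\rho_{\hat y_j}^2 .
$$

Each of these three terms is nonnegative, has rank at most one, and is at most $2\delta^2t^2$. By the moment bound, the rectangle has probability $O(t^{-6})$. Each term therefore has norm $O(\delta^2/t)$. The rectangles $\{\hat x_i<t,\ \hat y_j=t\}$ are treated symmetrically.

There are at most $\log_2(4/\delta)$ values of $t$, so this decomposition has at most $d$ components. Its cost is at most $\psi(1)+C\delta^{2p}$, since $\sum_t t^{-p}$ converges over the powers of two. It fits $Y$ exactly. Hence, for every $\lambda\ge0$, the norms $w_l$ of the components of a global minimizer satisfy

$$
\sum_l\psi(w_l)\le\psi(1)+C\delta^{2p}.\tag{9}
$$

*Step 2: all but one component are of order $\delta^2$.* Suppose that the first assertion fails for some $k$. Then there is a subsequence of problem sizes, with realizations in $\mathcal E_R$ for $R\to\infty$, along which at most $k$ components satisfy (9) and approximate $Y$ with error $o(\delta^2)$. Pad with zeros to have $k$ terms. Let $w_1$ be their largest norm, and put $W=\sum_{l=2}^kw_l$. The triangle inequality gives $w_1+W\ge1-C\delta^2$.

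By (9), $\limsup w_1\le1$. Since $\psi(t)/t$ is strictly decreasing, (9) also gives

$$(w_1+W)\,\psi(w_1)/w_1\le\psi(1)+o(1).$$

Hence $w_1\to1$. Subadditivity of $\psi$ and (9) then give $W\to0$.

Let $\ell$ be the right derivative of $\psi$ at $3/4$. Eventually $\psi(w_1)\ge\psi(1)-\ell(W+C\delta^2)$, and therefore

$$\psi(W)\le \ell W+O(\delta^{2p}).$$

For $W\le\frac12$ we have $\psi(W)\ge2\psi(\frac12)W$, and $2\psi(\frac12)>\ell$ by strict concavity. It follows that $\psi(W)=O(\delta^{2p})$, so $W=O(\delta^2)$.

*Step 3: passage to a limit.* We can now write

$$
1+\delta^2x_iy_j=a_1(i)b_1(j)+\delta^2\sum_{l=2}^ka_l(i)b_l(j)+\delta^2E_{ij},
$$

where $a_l,b_l\ge0$ are bounded in $L^2$ for $l\ge2$, and $E\to0$ in $L^2$. Average this identity over $\mathcal I_r\times\mathcal J_s$, which preserves its product form. Each fixed bin has probability bounded away from zero.

Along a diagonal subsequence, the averages of $(a_2,\dots,a_k)$ and $(b_2,\dots,b_k)$ converge to vectors $a(r),b(s)\in\mathbb R_+^{k-1}$ for all $r,s$. The averages of $x$ and $y$ converge to numbers $\bar x_r\in[2r,2r+1]$ and $\bar y_s\in[-2s-1,-2s]$. The averages of $E$ tend to zero.

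The averaged first component is a rank-one array $1+\delta^2G_{rs}$, with

$$G_{rs}\to\bar x_r\bar y_s-a(r)^Tb(s).$$

Its $2\times2$ minors vanish, so $G_{rs}-G_{r0}-G_{0s}+G_{00}=O(\delta^2)$ for fixed $r,s$. In the limit,

$$
(a(r)-a(0))^T(b(s)-b(0))=(\bar x_r-\bar x_0)(\bar y_s-\bar y_0)\qquad\text{for all }r,s.\tag{10}
$$

*Step 4: the limit is impossible.* For $r,s\ge1$, put

$$h_r=\frac{a(r)-a(0)}{\bar x_r-\bar x_0},\qquad h'_s=\frac{b(s)-b(0)}{\bar y_0-\bar y_s}.$$

By (10), $h_r^Th'_s=-1$. Hence $h^Th'=-1$ for all $h$ in the affine hull of the $h_r$ and all $h'$ in the affine hull of the $h'_s$.

Now $h_r\ge-a(0)/(\bar x_r-\bar x_0)$, and the right side tends to zero as $r\to\infty$. The first affine hull is thus at distance zero from the nonnegative orthant. Two polyhedra at distance zero intersect, so this hull contains a vector $h\ge0$. In the same way, the second hull contains a vector $h'\ge0$. Then $-1=h^Th'\ge0$, a contradiction. This proves (7).

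*Step 5: small $\lambda$.* Let $e=\|Y-UV^T\|_F$ at a global minimizer. Since $\psi(t)\ge\psi(1)\min(t,1)$ and $\psi$ is subadditive, its penalty is at least $\psi(1)(1-C\delta^2-e)$. Comparison with the decomposition of Step 1 gives

$$e^2=O\big(\lambda(\delta^{2p}+e)\big).$$

If $\lambda=o(\delta^{4-2p})$, then $e=o(\delta^2)$. By (7), for each fixed $k$ the minimizer has more than $k$ components with probability tending to one. ∎
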